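\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper, margin=3cm]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\agents}{\mathcal{N}}
\newcommand{\items}{\mathcal{G}}
\newcommand{\PS}{\mathrm{PS}}

\title{On the Reachability of Equilibria in Iterated Round Robin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Round Robin (RR) allocates indivisible goods by letting agents pick in turn according to their reported rankings. With additive utilities it always has a pure Nash equilibrium (PNE), but best responses can cycle. We ask whether agents who start from their true rankings can reach a PNE by \emph{some} sequence of strictly profitable manipulations. We show that this is guaranteed for all instances with $n$ agents if and only if $n\le 2$.

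For every $n\geq 3$, we give an instance with $n+2$ items in which no PNE is reachable and every PNE contains a weakly dominated bid. For $n\geq4$, any number $m\geq n+2$ of items and any $\alpha<\sqrt2$, even $\alpha$-approximate equilibria can be unreachable. Deciding whether a PNE is reachable is NP-hard, even if no agent picks more than twice. For two agents and any picking sequence, we prove that every sequence of strictly profitable \emph{adjacent swaps} is finite, whatever the initial bids. This settles a conjecture of Lucet et al. We also give a rule for choosing among best responses under which two agents always reach an unrestricted PNE. Finally, the impossibility for $n\ge3$ persists under partial information, provided agents only switch to bids that could benefit them.
\end{abstract}

\section{Introduction}

In a picking sequence \cite{BL11}, each agent submits a ranking of the items and, at each of her turns, receives the highest item of that ranking that is still available. Round Robin (RR) is the sequence that cycles through the agents. With additive utilities and truthful reports, its outcome is envy-free up to one item (EF1) \cite{CKM19}. Agents can gain by misreporting, but Aziz, Goldberg and Walsh \cite{AGW17} showed that a pure Nash equilibrium (PNE) always exists. Amanatidis et al.\ \cite{ABF24} then proposed to judge RR by the fairness of its equilibria. Their claim that every PNE is EF1 has recently been corrected: it holds for two agents and fails for three, although every PNE is $1/2$-EF1 and proportional up to one item \cite{AAB26}.

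These guarantees matter to the extent that agents actually arrive at an equilibrium. Profitable manipulations can cycle \cite{AGW17}, and Lucet et al.\ \cite{L26} introduced Iterated Round Robin (IRR) to understand when they do not. In IRR, agents start from their true rankings and best-respond one at a time. Lucet et al.\ proved convergence when manipulations are restricted to item-preserving swaps, although the limit is only guaranteed to be stable against such swaps. Under adjacent swaps, they found a cycle with three agents, proved convergence for two agents and four items, and conjectured convergence for two agents and any number of items. They also asked for further convergent restrictions, and for a behaviour under partial information that leads to a PNE.

A cycle shows that one execution fails. It leaves open the possibility that another order of play, another choice among best responses or a suitable restriction would lead to a true equilibrium. In iterative voting, this is the distinction between acyclicity and weak acyclicity \cite{MPRJ17}. To our knowledge, it has not been resolved for RR. Equilibria are known to fail to exist for submodular utilities \cite{ABL25}, but with additive utilities they do exist, and the question is whether they can be reached. Results on the extensive-form game \cite{KNWX13,GHT26} concern a different strategy space.

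We show that the answer changes between two and three agents. With three agents and five items, it may be that \emph{no} sequence of strictly profitable manipulations leads from the truthful profile to a PNE (Theorem~\ref{thm:main}). No scheduler, tie-breaking rule or restriction of the manipulations can therefore guarantee an unrestricted PNE. In the same instance every PNE contains a weakly dominated bid, so the existence theorem of \cite{AGW17} fails for agents who avoid such bids. With four or more agents, every reachable profile may leave some agent a gain by a factor arbitrarily close to $\sqrt2$ (Theorem~\ref{thm:approx}). Recognising the instances in which a PNE is reachable is NP-hard (Theorem~\ref{thm:hard}).

For two agents, we prove the adjacent-swap conjecture of \cite{L26} in a stronger form, which covers every picking sequence, every initial profile and every choice of profitable swaps (Theorem~\ref{thm:adjacent}). We also show that a suitable choice among best responses always leads two agents to an unrestricted PNE (Theorem~\ref{thm:bluff}). These results are in Section~\ref{sec:full}, and Section~\ref{sec:partial} draws the consequences for partial information.

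\section{Model}

We use the model of \cite{L26}.

\medskip
\noindent\textbf{Static setting.} An instance $\langle\agents,\items,\succ,v\rangle$ has agents $\agents=\{1,\dots,n\}$ and a set $\items$ of $m$ items. Agent $i$ has an additive utility $v_i$ that gives the items distinct nonnegative values, and $\succ_i$ is the induced ranking. The utility is \emph{lexicographic} if each item is worth more than all lower-ranked items together. We write rankings as words, best item first, and $S+g$ for $S\cup\{g\}$.

A \emph{bid} is a ranking of $\items$, and a \emph{profile} $r=(r_1,\dots,r_n)$ has one bid per agent. Given a sequence $\pi\in\agents^m$, at turn $t$ agent $\pi_t$ takes the highest available item of her bid. The resulting allocation is $\PS_\pi(r)$, and the \emph{picking order} lists the items in the order in which they are taken. We put $u_i(r)=v_i(\PS_\pi(r)(i))$. Unless stated otherwise, $\pi$ is the round-robin sequence $(1,\dots,n,1,\dots)$, whose first $n$ turns form the \emph{first round}.

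\begin{definition}[manipulations and equilibria]
A bid $r_i'$ is a \emph{strictly profitable manipulation} at $r$ if $u_i(r_i',r_{-i})>u_i(r)$. It is a \emph{best response} if it maximises $u_i(\cdot,r_{-i})$. For $\alpha\ge1$, the profile $r$ is an \emph{$\alpha$-PNE} if $u_i(r_i',r_{-i})\le\alpha\,u_i(r)$ for all $i$ and all $r_i'$. A \emph{PNE} is a $1$-PNE.
\end{definition}

\begin{definition}[weakly dominated bid]
A bid is \emph{weakly dominated} if another bid is at least as good against all bids of the other agents, and strictly better against some.
\end{definition}

We recall three known facts. The \emph{bluff profile}, in which everyone bids the picking order of the truthful profile, is a PNE \cite{AGW17}. The truthful profile is a $2$-PNE \cite{XL20}. For $n=2$, every PNE of RR is EF1 with respect to the true utilities, meaning that any envy disappears when some item is removed from the envied bundle \cite{ABF24}, \cite[Corollary~1]{AAB26}.

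\medskip
\noindent\textbf{Iterated setting.} Our negative results concern the most permissive dynamics in which every move is strictly profitable.

\begin{definition}[improvement path]
An \emph{improvement path} is a sequence of profiles, each obtained from the previous one by a strictly profitable manipulation of one agent. A profile is \emph{reachable} if it lies on an improvement path starting at the truthful profile.
\end{definition}

An execution of IRR is an improvement path from the truthful profile in which every manipulation is a best response. When manipulations are restricted, best responses are taken among the admissible bids, and a profile with no admissible strictly profitable manipulation is a PNE \emph{under that restriction}. Restricted executions are still improvement paths. Without qualification, PNE always means an unrestricted equilibrium.

\section{Full Information}\label{sec:full}

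We first identify two kinds of agents who never manipulate.

\begin{observation}\label{obs:single}
Suppose agent $i$ has a single turn. Then $\succ_i$ is a best response to all bids of the others. Moreover, a bid of $i$ that is not weakly dominated selects the same item as $\succ_i$ against all bids of the others.
\end{observation}

Indeed, the set of items available at her turn does not depend on her bid, and $\succ_i$ selects its unique best element.

\begin{lemma}\label{lem:guard}
Consider a profile in which agent $j$ has a lexicographic utility and bids truthfully. Suppose there is an agent $k\neq j$ such that each item picked by $j$ is, at that moment, the highest available item in the bid of $k$. Then $j$ has no strictly profitable manipulation.
\end{lemma}

\begin{proof}
Consider the first turn at which a deviation of $j$ changes the item picked. There, $j$ passes over her best available item $g$. If $j$ has another turn, then $k$ picks before it, and takes $g$ unless $g$ is already gone. So $j$ never receives $g$. Everything she receives from that turn on is ranked below $g$, and is worth less than $g$ in total.
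\end{proof}

Our first instance has two agents who play a form of matching pennies. Each can spend her first pick on one of two valuable items, or on a lesser item that is about to disappear. Agent~2 wants to make the same kind of choice as agent~1, who wants the opposite. A bid can also carry threats that only take effect after a deviation, so the proof has to cover all pairs of bids.

\begin{proposition}\label{prop:three}
There is an instance with $n=3$ and $m=5$ such that, in every profile where agent~$3$ is truthful, agent~$1$ or agent~$2$ has a strictly profitable manipulation.
\end{proposition}

\begin{proof}
Let $\items=\{a,b,c,d,e\}$, with utilities as follows:
\begin{center}
\begin{tabular}{c|ccccc}
$v_1=v_2$ & $a:7$ & $b:6$ & $c:4$ & $d:2$ & $e:0$\\ \hline
$v_3$ & $a:2$ & $b:1$ & $c:5$ & $d:4$ & $e:3$
\end{tabular}
\end{center}
The sequence is $(1,2,3,1,2)$, and agent~3 takes the first available item among $c,d,e$. In particular, she never takes $a$ or $b$. She takes $c$ or $d$ unless these were the first two picks, so nobody receives both $c$ and $d$.

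If agent~1 or agent~2 receives neither $a$ nor $b$, her utility is at most $4$, and bidding $ab\cdots$ gives her at least $6$. We may thus assume that each of them receives exactly one of $a,b$. Let $g_i$ be the top item of $r_i$.

\smallskip
\noindent\textbf{(1) $g_2\notin\{a,b\}$.} Agent~1 has at most $11$. If she bids $ab\cdots$, agent~2 takes $g_2$, and agent~1 obtains $\{a,b\}$, worth $13$.

\smallskip
\noindent\textbf{(2) $g_1,g_2\in\{a,b\}$.} Agent~1 first takes $g_1$, and $c$ is gone after the first round, so she has at most $9$. If she bids $cab\cdots$, agent~2 takes $g_2$, and agent~1 obtains $c$ and the other item of $\{a,b\}$. These are worth at least $10$.

\smallskip
\noindent\textbf{(3) $g_2\in\{a,b\}$ and $g_1\notin\{a,b\}$.} Write $\{c,d,e\}\setminus\{g_1\}=\{x,y\}$ with $x\succ_3 y$, so that $v_2(x)\ge v_2(y)+2$. Agent~3 takes $x$, so agent~2 has at most $7+v_2(y)$. If she bids $xab\cdots$, both $a$ and $b$ survive the first round. She then obtains at least $6+v_2(x)\geq 8+v_2(y)$.
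\end{proof}

\begin{example}
In this instance, the following execution of IRR returns to the truthful profile. We show the bids, bundles and utilities of agents~1 and~2.
\[
\begin{aligned}
\{abcde,abcde\}[ad:9,\ be:6]
&\overset{1}{\rightarrow}\{cabde,abcde\}[cb:10,\ ae:7]\\
&\overset{2}{\rightarrow}\{cabde,dabce\}[ca:11,\ db:8]\\
&\overset{1}{\rightarrow}\{abcde,dabce\}[ab:13,\ de:2]\\
&\overset{2}{\rightarrow}\{abcde,abcde\}[ad:9,\ be:6].
\end{aligned}
\]
In the bluff profile all three agents bid $abcde$. It is stable because agent~3 puts her two worst items first, which she never has a reason to do.
\end{example}

With one more agent, the obstruction works for any number of items from $n+2$ on, and it also rules out approximate equilibria.

\begin{theorem}\label{thm:approx}
Let $n\ge4$, $m\ge n+2$ and $1\le\alpha<\sqrt2$. There is an instance with $n$ agents and $m$ items such that:
\begin{enumerate}
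\item[(i)] agents $3,\dots,n$ are truthful in every reachable profile;
\item[(ii)] whenever agents $3,\dots,n$ are truthful, agent~$1$ or agent~$2$ can obtain more than $\alpha$ times her utility by changing her bid.
\end{enumerate}
In particular, no $\alpha$-PNE is reachable.
\end{theorem}

\begin{proof}
The items are $a,b,c,d$ and a list $F$ of $m-4$ others. Agents $3,\dots,n$ have lexicographic utilities with the common ranking $cdFab$. While they are all truthful, Lemma~\ref{lem:guard} applies to each of them, with another of them in the role of $k$. This proves~(i).

Let $w$ be the additive function with $w(a)=w(b)=1$, $w(c)=w(d)=\sqrt2-1$, and value $0$ on the items of $F$. Obtain $v_1=v_2$ from $w$ by adding nonnegative amounts, of total at most $\varepsilon$, that make the item values distinct.

Suppose agents $3,\dots,n$ are truthful. Since $n\geq 4$, items $c$ and $d$ are gone after the first round. Hence agents~1 and~2 can receive these items only as a first pick. Since $m-2\ge n$, none of the agents $3,\dots,n$ takes $a$ or $b$ in the first round. In the following cases, values are measured by $w$.

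If agent~1 or agent~2 receives neither $a$ nor $b$, she has at most $\sqrt2-1$, and bidding $ab\cdots$ gives her at least $1$. Otherwise each receives exactly one of $a,b$. Let $g_i$ be the top item of $r_i$.

\smallskip
\noindent\textbf{(1) $g_2\notin\{a,b\}$.} Agent~1 has at most $\sqrt2$. Bidding $ab\cdots$ gives her both $a$ and $b$, worth $2$.

\smallskip
\noindent\textbf{(2) $g_1,g_2\in\{a,b\}$.} Agent~1 has $1$. Bidding $cab\cdots$ gives her $c$ and the item of $\{a,b\}\setminus\{g_2\}$, worth $\sqrt2$.

\smallskip
\noindent\textbf{(3) $g_2\in\{a,b\}$ and $g_1\notin\{a,b\}$.} Agent~2 first takes $g_2$, so she has $1$. Let her bid $xab\cdots$ with $x\in\{c,d\}\setminus\{g_1\}$. Both $a$ and $b$ survive the first round, and she takes one of them at turn $n+2$. She thus obtains at least $\sqrt2$.

\smallskip
Hence some agent can multiply her true utility by at least
\[
\min\left\{\frac{1}{\sqrt2-1+\varepsilon},\ \frac{2}{\sqrt2+\varepsilon},\ \frac{\sqrt2}{1+\varepsilon}\right\},
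\]
which exceeds $\alpha$ for small $\varepsilon$.
\end{proof}

\begin{theorem}\label{thm:main}
For every $n\ge3$, there is an instance with $n$ agents and $n+2$ items in which no PNE is reachable and every PNE contains a weakly dominated bid.
\end{theorem}

\begin{proof}
Take the instance of Proposition~\ref{prop:three} if $n=3$, and that of Theorem~\ref{thm:approx} with $m=n+2$ and $\alpha=1$ otherwise. Agents $3,\dots,n$ have one turn each. By Observation~\ref{obs:single} they are truthful in every reachable profile, so no such profile is a PNE.

Now suppose that $r$ is a PNE with no weakly dominated bid. By Observation~\ref{obs:single}, replacing $r_3,\dots,r_n$ by the true rankings does not change the allocation, whatever agents~1 and~2 bid. After the replacement, neither of these two agents has a strictly profitable manipulation, a contradiction.
\end{proof}

The number of items is minimal, since for $m\le n+1$ only agent~1 can manipulate and IRR converges \cite{L26}. Unlike the cycles that \cite{L26} exhibits under full information, these instances depend on cardinal values. This is unavoidable.

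\begin{observation}
If all utilities are lexicographic, then for any $n$ some execution of IRR reaches a PNE after at most one manipulation.
\end{observation}

\begin{proof}
If the truthful profile is not a PNE, take a strictly profitable best response of some agent $k$, and let $\rho$ be the resulting picking order. Bidding $\rho$ produces the same picks, so it is also a best response. Once $k$ bids $\rho$, Lemma~\ref{lem:guard} applies to every other agent.
\end{proof}

One might still hope for an efficient test of whether an equilibrium is reachable. The next theorem, proved in Appendix~\ref{app:hard}, rules this out unless $\mathrm{P}=\mathrm{NP}$.

\begin{theorem}\label{thm:hard}
When $n$ is part of the input, it is NP-hard to distinguish instances in which some execution of IRR reaches a PNE within $n$ manipulations from instances in which no PNE is reachable. This holds even if $m\le 2n$.
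\end{theorem}

Computing a best response is NP-hard in general \cite{ABLM17}, but for $m\le2n$ it suffices to try each first pick. The hardness in Theorem~\ref{thm:hard} therefore has a different source.

\medskip
We now turn to two agents, for whom we allow an arbitrary sequence $\pi$. We begin with the restriction conjectured in \cite{L26} to converge.

\begin{definition}[adjacent swap]
An \emph{adjacent swap} replaces a bid $Lgg'R$ by $Lg'gR$, where $g,g'$ are items and $L,R$ are possibly empty sub-rankings.
\end{definition}

\begin{theorem}\label{thm:adjacent}
Let $n=2$ and let $\pi$ be any sequence. From any initial profile, every sequence of strictly profitable adjacent swaps is finite. In particular, for two agents and any number of items, IRR restricted to adjacent swaps converges to a PNE under adjacent swaps.
\end{theorem}

A profitable adjacent swap can move the two bids further apart, so the Kendall tau potential used in \cite{L26} for item-preserving swaps does not apply. Our potential evaluates certain endgames, which need not occur in the actual allocation. They are obtained by exchanging the roles of the two agents in the sequence. A similar exchange appears, for another purpose, in the crossout profile of \cite{AGW17}.

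Let $p(c)=\pi_{m-c+1}$ be the agent who picks when $c$ items remain, and let $\bar p(c)$ be the other agent.

\begin{definition}[ordinary and mirror runs]
Fix a profile $r$ and a set $S\subseteq\items$. In the \emph{ordinary run} on $S$, whenever $c$ items of $S$ remain, agent $p(c)$ takes the highest of them in her bid. In the \emph{mirror run} on $S$, agent $\bar p(c)$ does so instead. For $S\neq\emptyset$, let $W_r(S)$ be the value, to agent $\bar p(|S|)$, of the bundle that agent $p(|S|)$ receives in the ordinary run on $S$.
\end{definition}

Thus $\PS_\pi(r)$ is the outcome of the ordinary run on $\items$.

Let $D_r(x)$ be the set of items ranked below $x$ in both bids. Call $S$ \emph{$r$-closed} if $D_r(x)\subseteq S$ for all $x\in S$. The sets $\items$, $D_r(x)$ and $D_r(x)+x$ are $r$-closed. Removing an agent's highest item from an $r$-closed set leaves it $r$-closed, so both kinds of run preserve this property.

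For an item $x$ and $0\le \ell\le |D_r(x)|$, define
\[
T^r_\ell(x)=
\begin{cases}
D_r(x)+x & \text{if } |D_r(x)|=\ell,\\
\text{the last $\ell+1$ items of the mirror run on } D_r(x) & \text{if } |D_r(x)|>\ell.
\end{cases}
\]
This is an $r$-closed set of size $\ell+1$. Our potential is $\Phi(r)=(\Phi_0(r),\dots,\Phi_{m-2}(r))$, where
\[
\Phi_\ell(r)=\sum_{x\,:\,|D_r(x)|\ge\ell} W_r\bigl(T^r_\ell(x)\bigr).
\]

We fix notation for one swap. Agent $i$ replaces $r_i=Lgg'R$ by $r_i'=Lg'gR$, which gives the profile $r'$. Let $j$ be the other agent. Write $\{g,g'\}=\{z,o\}$, where $j$ ranks $z$ above $o$, and put
\[
K=\{y\in R : j\text{ ranks } y\text{ below } z\},\qquad k=|K|.
\]
The following facts are immediate from the definitions.
\begin{enumerate}
\item[(D1)] $D_r(x)=D_{r'}(x)$ for every $x\ne z$.
\item[(D2)] $D(z)=K$ in the profile where $i$ ranks $o$ above $z$, and $D(z)=K+o$ in the other profile.
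\item[(D3)] An $r$-closed set containing both $g$ and $g'$ contains $K$, and so has at least $k+2$ items.
\end{enumerate}

\begin{lemma}\label{lem:compare}
Let $S$ be $r$-closed. Perform a run of the same kind on $S$ under $r$ and under $r'$. If the two runs differ, they proceed as follows.
\begin{enumerate}
\item They agree until $i$ takes $g$ under $r$ and $g'$ under $r'$.
\item Agent $j$ then makes zero or more picks, the same in both runs, until either $i$ is to pick or the remaining sets are $K+g'$ and $K+g$. Throughout this phase, the remaining sets have the form $C+g'$ under $r$ and $C+g$ under $r'$, with $K\subseteq C\subseteq R$.
\item If $i$ is then to pick, she takes $g'$ under $r$ and $g$ under $r'$, and the runs agree from there on.
\end{enumerate}
\end{lemma}

\begin{proof}
The profiles differ only in how $i$ orders $g$ and $g'$. So the first difference occurs when $i$ picks from a set whose two highest items in her bid are $g$ and $g'$. Write this set as $C\cup\{g,g'\}$ with $C\subseteq R$. It is $r$-closed, so $K\subseteq C$ by (D3).

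Agent $j$ ranks every item of $C\setminus K$ above $z$, and hence above every item of $K\cup\{g,g'\}$. As long as $C\ne K$, a pick by $j$ therefore removes the same item of $C\setminus K$ in both runs. Finally, $i$ ranks $g$ and $g'$ above all of $C$. A pick by $i$ thus leaves $C$ in both runs, and the two profiles agree on $C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adjacent}]
Suppose that the swap increases the utility of $i$ by $\delta>0$. We show that
\begin{equation}\label{eq:goal}
\Phi_\ell(r')=\Phi_\ell(r)\ \text{ for all }\ell<k,\qquad\text{and}\qquad \Phi_k(r')\le\Phi_k(r)-\delta .
\end{equation}
Then $\Phi$ decreases lexicographically at every step. As there are finitely many profiles, the theorem follows.

Apply Lemma~\ref{lem:compare} to the ordinary runs on $\items$, which differ because $\delta>0$. If $i$ were to pick at the end of phase~2, she would receive the same bundle in both runs. So phase~2 ends with the sets $K+g'$ and $K+g$, and with $j$ to pick. That is,
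\begin{equation}\label{eq:turn}
p(k+1)=j\qquad\text{and}\qquad\bar p(k+1)=i .
\end{equation}
Up to that point, $j$ has taken the same items in both runs. The gain of $i$ equals the decrease in the value, under $v_i$, of the bundle of $j$. Hence
\begin{equation}\label{eq:gain}
W_r(K+g')-W_{r'}(K+g)=\delta .
\end{equation}

Fix $\ell\le k$. By (D1) and (D2), the sums defining $\Phi_\ell(r)$ and $\Phi_\ell(r')$ range over the same items. Call such an item $x$
\begin{itemize}
\item \emph{neutral} if $T^r_\ell(x)=T^{r'}_\ell(x)$;
\item \emph{decreasing} if $\ell=k$, $T^r_k(x)=K+g'$ and $T^{r'}_k(x)=K+g$.
\end{itemize}
If $x$ is neutral, the common set is $r$-closed and has at most $k+1$ items. By (D3) it does not contain both $g$ and $g'$. The two profiles then agree on it, so the term of $x$ is unchanged. If $x$ is decreasing, its term drops by $\delta$, by \eqref{eq:gain}. To prove \eqref{eq:goal}, it suffices to show that every item in the sum is neutral or decreasing, and that $z$ is decreasing when $\ell=k$.

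\smallskip
\noindent\textbf{(1) $x\ne z$.} Let $S=D_r(x)=D_{r'}(x)$. If $|S|=\ell$, then $x$ is neutral. Otherwise, consider the mirror runs on $S$. If they agree, $x$ is again neutral. If they differ, apply Lemma~\ref{lem:compare}. By \eqref{eq:turn}, agent $i$ picks in a mirror run when $k+1$ items remain, so phase~2 necessarily ends with $i$ to pick. The remaining sets therefore differ only while they have the form $C+g'$ and $C+g$ with $C\supseteq K$. Such sets have size $\ell+1\le k+1$ only if $\ell=k$ and $C=K$. So $x$ is neutral or decreasing.

\smallskip
\noindent\textbf{(2) $x=z$ and $\ell=k$.} By (D2), $T_k(z)=K+z$ when $i$ ranks $z$ below $o$, and $T_k(z)=K+o$ when she ranks $o$ below $z$. In either profile, $T_k(z)$ thus consists of $K$ and the lower of $g,g'$ in the bid of $i$. So $z$ is decreasing.

\smallskip
\noindent\textbf{(3) $x=z$ and $\ell<k$.} By \eqref{eq:turn}, the mirror run on $K+o$ begins with a pick by $i$, who takes $o$. In both profiles, $T_\ell(z)$ therefore consists of the last $\ell+1$ items of the mirror run on $K$. The profiles agree on $K$, so $z$ is neutral.
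\end{proof}

The theorem does not extend to three agents, for whom adjacent swaps can cycle \cite{L26}. It also guarantees stability only against adjacent swaps. To reach an unrestricted PNE, we turn the idea behind the bluff profile \cite{AGW17} into a rule for choosing among best responses.

Let $t_1<\dots<t_q$ be the turns of agent $i$, and let $\sigma$ be the bid of her opponent. For a bundle $B$ of size $q$, let $\sigma[B]$ be the ranking that places $B$ in positions $t_1,\dots,t_q$ and the other items in the other positions, each group in the order of $\sigma$. The following description of the obtainable bundles is known \cite{BL14}, \cite[Observation~1]{AGW17}. We include a proof because we need the particular bid $\sigma[B]$.

\begin{lemma}\label{lem:obtain}
Let $n=2$, and let $B$ occupy positions $s_1<\dots<s_q$ in $\sigma$. Agent $i$ can obtain $B$ if and only if $s_l\ge t_l$ for all $l$. In that case, bidding $\sigma[B]$ produces the picking order $\sigma[B]$.
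\end{lemma}

\begin{proof}
At turn $t$, the highest available item of $\sigma$ has position at most $t$. Suppose that $i$ obtains $B$ and that $s_l<t_l$. The opponent has at least $s_l-l+1$ of the first $s_l$ turns, and at each of them takes one of the first $s_l$ items of $\sigma$. Only $s_l-l$ of those items lie outside $B$, a contradiction.

Conversely, suppose that $s_l\ge t_l$ for all $l$, that $i$ bids $\sigma[B]$, and that the picks before turn $t$ follow $\sigma[B]$. If turn $t$ belongs to $i$, she takes the next item of $\sigma[B]$. Otherwise, all remaining items of $B$ have position greater than $t$ in $\sigma$. The opponent then takes the first remaining item outside $B$, which is again the next item of $\sigma[B]$.
\end{proof}

\begin{definition}[bluff response]
A \emph{bluff response} to $\sigma$ is a bid $\sigma[B]$, where $B$ is an obtainable bundle of maximum utility.
\end{definition}

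By Lemma~\ref{lem:obtain}, a bluff response is a best response among all bids.

\begin{theorem}\label{thm:bluff}
Let $n=2$ and let $\pi$ be any sequence. From any initial profile, every maximal sequence of strictly profitable bluff responses is finite and ends at a PNE. From the truthful profile, it has at most one manipulation. For RR, the final allocation is EF1.
\end{theorem}

\begin{proof}
After a bluff response, the bid of the agent who moved is a best response and equals the current picking order $\rho$. The next agent to move, say $i$, is therefore the other one, and she faces the bid $\rho$. Her current bundle occupies positions $t_1,\dots,t_q$ of $\rho$.

Let her new bundle $B$ occupy positions $s_1<\dots<s_q$, and let $l$ be the least index with $s_l>t_l$. By Lemma~\ref{lem:obtain}, replacing $\rho_{s_l}$ by $\rho_{t_l}$ in $B$ gives an obtainable bundle. As $B$ is optimal and item values are distinct, $v_i(\rho_{s_l})>v_i(\rho_{t_l})$. The new picking order $\rho[B]$ agrees with $\rho$ before position $t_l$, and has $\rho_{s_l}$ in that position. Hence
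\[
\bigl(v_{\pi_1}(\rho_1),\dots,v_{\pi_m}(\rho_m)\bigr)
\]
increases lexicographically at every manipulation after the first, and the sequence is finite. Its last profile is a PNE, because bluff responses are best responses.

Suppose now that the initial profile is truthful and that one agent has moved. The other agent $i$ is still truthful, so each of her picks $\rho_{t_l}$ is her best item among $\rho_{t_l},\dots,\rho_m$. By Lemma~\ref{lem:obtain}, she cannot obtain a better bundle. The last claim holds because every two-agent PNE of RR is EF1.
\end{proof}

Theorems~\ref{thm:main} and~\ref{thm:bluff} together give the dichotomy.

\begin{corollary}
A PNE of RR is reachable in every instance with $n$ agents if and only if $n\le2$. The same equivalence holds if only executions of IRR are allowed.
\end{corollary}

\section{Partial Information}\label{sec:partial}

In the partial-information setting of \cite{L26}, agents see the allocation but not the other bids. Optimistic agents and expected-utility maximizers may then cycle, while cautious agents never leave the truthful profile. Lucet et al.\ ask for a less conservative behaviour that converges to a PNE. We take a \emph{behaviour} to be any rule for revising one's bid. It may use any information, any memory of past iterations, and randomness.

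\begin{definition}[motivated behaviour]
A behaviour of agent $i$ is \emph{motivated} if it replaces $r_i$ by a different bid $r_i'$ only when $u_i(r_i',c)>u_i(r_i,c)$ for at least one profile $c$ of bids of the other agents.
\end{definition}

The profile $c$ need not be the actual one, or even be consistent with what the agent has observed. Cautious agents are motivated by definition. So are optimistic agents and expected-utility maximizers, provided they keep their bid when it already maximises their criterion.

\begin{theorem}
For every $n\ge3$, there is an instance with $n+2$ items in which agents who start from the truthful profile and follow motivated behaviours never visit a PNE. For $n\ge4$ and any fixed $1\le\alpha<\sqrt2$, the instance can be chosen so that they never visit an $\alpha$-PNE.
\end{theorem}

\begin{proof}
Use the instance of Proposition~\ref{prop:three} if $n=3$, and that of Theorem~\ref{thm:approx} with $m=n+2$ otherwise. By Observation~\ref{obs:single}, no bid of an agent $i\ge3$ does better than $\succ_i$ against any $c$. These agents therefore stay truthful, and Proposition~\ref{prop:three} or Theorem~\ref{thm:approx}(ii) applies to every profile visited.
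\end{proof}

Such agents may well stop revising their bids, but on these instances they cannot stop at an equilibrium of the underlying game.

\section{Conclusion}

Two agents always converge under adjacent swaps, and bluff responses lead them to an unrestricted equilibrium, which for RR is EF1. From three agents on, there are instances in which every equilibrium relies on a weakly dominated bid and none can be reached from the truthful profile by profitable manipulations. A procedure that starts from truthful reports and guarantees an equilibrium of RR must therefore sometimes change the bid of an agent who cannot gain from the change, whatever the others bid.

Three questions remain open. First, our results determine whether a PNE is always reachable for every pair $(n,m)$ except $n=3$ and $m\ge6$. Second, the best factor $\alpha$ for which an $\alpha$-PNE is always reachable lies between $\sqrt2$ and $2$, and we do not know its value. Third, we have no polynomial bound on the number of adjacent swaps that two agents may perform.

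\begin{thebibliography}{99}

\bibitem{AAB26} G.~Amanatidis, H.~Aziz, G.~Birmpas, F.~Fusco, S.~Leonardi, and R.~Reiffenh\"auser. Revisiting the fairness of pure Nash equilibria of Round-Robin. arXiv:2610.23686, 2026.

\bibitem{ABF24} G.~Amanatidis, G.~Birmpas, F.~Fusco, P.~Lazos, S.~Leonardi, and R.~Reiffenh\"auser. Allocating indivisible goods to strategic agents: Pure Nash equilibria and fairness. \emph{Mathematics of Operations Research}, 49(4):2425--2445, 2024.

\bibitem{ABL25} G.~Amanatidis, G.~Birmpas, P.~Lazos, S.~Leonardi, and R.~Reiffenh\"auser. Round-Robin beyond additive agents: Existence and fairness of approximate equilibria. \emph{Mathematics of Operations Research}, 50(4):2717--2737, 2025.

\bibitem{ABLM17} H.~Aziz, S.~Bouveret, J.~Lang, and S.~Mackenzie. Complexity of manipulating sequential allocation. In \emph{AAAI}, pages 328--334, 2017.

\bibitem{AGW17} H.~Aziz, P.~Goldberg, and T.~Walsh. Equilibria in sequential allocation. In \emph{ADT}, pages 270--283, 2017. arXiv:1705.09444.

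\bibitem{BL11} S.~Bouveret and J.~Lang. A general elicitation-free protocol for allocating indivisible goods. In \emph{IJCAI}, pages 73--78, 2011.

\bibitem{BL14} S.~Bouveret and J.~Lang. Manipulating picking sequences. In \emph{ECAI}, pages 141--146, 2014.

\bibitem{CKM19} I.~Caragiannis, D.~Kurokawa, H.~Moulin, A.~D. Procaccia, N.~Shah, and J.~Wang. The unreasonable fairness of maximum Nash welfare. \emph{ACM Transactions on Economics and Computation}, 7(3), 2019.

\bibitem{GHT26} P.~W. Goldberg, A.~Hollender, and G.~Tyrovolas. Equilibria of Round-Robin: Computational hardness and fairness for few subadditive agents. arXiv:2609.18309, 2026.

\bibitem{KNWX13} T.~Kalinowski, N.~Narodytska, T.~Walsh, and L.~Xia. Strategic behavior when allocating indivisible goods sequentially. In \emph{AAAI}, pages 452--458, 2013.

\bibitem{Karp72} R.~M. Karp. Reducibility among combinatorial problems. In \emph{Complexity of Computer Computations}, pages 85--103, 1972.

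\bibitem{L26} M.~Lucet, H.~Surugue, N.~Benabbou, A.~Beynier, N.~Maudet, and A.~Novaro. On the convergence of Iterated Round Robin. arXiv:2610.23040, 2026.

\bibitem{MS92} E.~W. Mayr and A.~Subramanian. The complexity of circuit value and network stability. \emph{Journal of Computer and System Sciences}, 44(2):302--323, 1992.

\bibitem{MPRJ17} R.~Meir, M.~Polukarov, J.~S. Rosenschein, and N.~R. Jennings. Iterative voting and acyclic games. \emph{Artificial Intelligence}, 252:100--122, 2017.

\bibitem{XL20} M.~Xiao and J.~Ling. Algorithms for manipulating sequential allocation. In \emph{AAAI}, 2020.

\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

We reduce from \textsc{Vertex Cover} \cite{Karp72}: given a graph $(V,E)$ with $\mu$ edges and an integer $1\le\kappa\le\mu$, is there a vertex cover of size at most $\kappa$? We may assume that the graph is connected. Indeed, adding a universal vertex with a pendant neighbour raises the size of a minimum cover by exactly one.

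In the instance we build, two agents play matching pennies, as in Section~\ref{sec:full}, unless the first picks of the agents before them encode a small cover. The test is carried out by agents with a single turn, in the spirit of the known simulation of comparator circuits by greedy matching \cite{MS92}.

\paragraph{Agents and items.} There are $2\mu+2$ \emph{active} agents, who come first in the sequence. They are an \emph{edge agent} $(e,u)$ for each edge $e$ and each endpoint $u\in e$, listed edge by edge, followed by two agents $P$ and $Q$. Each active agent $i$ has two items $a_i$ and $b_i$, called her \emph{sources}.

The other agents are \emph{passive} and are grouped into gates. A \emph{gate} has a set $I$ of existing items as inputs and a list $O$ of $|I|$ new items as outputs. It consists of $|I|$ agents who rank $I$ first, then $O$ in order, then the remaining items. Their utilities are arbitrary subject to these rankings. The gates appear in the sequence in the following order, where $e_0$ is a fixed edge.

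\begin{center}
\begin{tabular}{l|p{5.2cm}|p{5.6cm}}
Gate & Inputs & Outputs, in order\\ \hline
each edge $e=\{u,w\}$ & $a_{(e,u)},\,a_{(e,w)}$ & $y_e,\,x_e$\\
each vertex $u$ & all $b_{(e,u)}$ with $u\in e$ & $h_u$, then $\deg(u)-1$ \emph{overflow} items\\
counter & all $y_e$ and all overflow items & $3\mu-|V|$ items, of which the $(2\mu-\kappa)$-th is called $z$\\
collector & all $h_u$, and all outputs of the counter except $z$ & $f_1,\dots,f_{2\mu}$, then $p_e$ for each $e\neq e_0$\\
$a$-gate & $a_P,\,a_Q$ & $q_1,\,q_2$\\
$b$-gate & $b_P,\,b_Q,\,z$ & $d_1,\,d_2,\,p_{e_0}$
\end{tabular}
\end{center}

Since $|V|\le\mu+1$, we have $1\le2\mu-\kappa\le3\mu-|V|$, so $z$ is well defined. The collector has $3\mu-1$ inputs and as many outputs. There are two items per active agent and one per passive agent. Hence active agents pick twice, passive agents pick once, and $m\le2n$.

The items $x_e$, $p_e$ and $f_l$ are called \emph{prizes}. Every item other than the prizes and $q_1,q_2,d_1,d_2$ is an input of exactly one gate.

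\paragraph{Utilities.} Each active agent $i$ values $a_i$ at $10$ and $b_i$ at $9$.
\begin{itemize}
\item An agent of edge $e$ values $x_e$ at $5$ and $p_e$ at $3$. She gives all other items distinct values in $(0,1)$, with the items $f_l$ highest and the other prizes next.
\item Call the prizes and $q_1,q_2$ \emph{good}. Agents $P$ and $Q$ give the good items distinct values in $(3,4)$, and all remaining items distinct values in $(0,1)$.
\end{itemize}
The instance can be built in polynomial time.

\paragraph{The first round.} By Observation~\ref{obs:single}, passive agents are truthful in every reachable profile, and are then best-responding. We only consider profiles in which they are truthful. No input of a gate survives the first round. In particular, an active agent whose first pick is not one of her own sources has utility at most $8$.

Call a first round \emph{regular} if each edge agent takes one of her own sources and $P$ and $Q$ take items of $\{a_P,a_Q,b_P,b_Q\}$. In a regular round, induction along the gates shows that a gate which finds $c$ of its inputs gone takes its other inputs and its first $c$ outputs.

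For a regular round, let $E_a$ be the set of edges whose two agents both take their $a$-source, and define $E_b$ in the same way for $b$-sources. Let $U$ be the set of vertices $u$ such that some agent $(e,u)$ takes her $b$-source. The edge gates take $\mu-|E_b|$ of the items $y_e$. The edge agents take $\mu-|E_a|+|E_b|$ of their $b$-sources, so the vertex gates take $|U|$ of the items $h_u$ and $\mu-|E_a|+|E_b|-|U|$ overflow items. The counter thus finds $2\mu-|E_a|-|U|$ inputs gone.

Let $\zeta=1$ if the counter takes $z$, and $\zeta=0$ otherwise. Then
\begin{equation}\label{eq:signal}
\zeta=1\iff |E_a|+|U|\le\kappa .
\end{equation}
Let $t$ be the number of items of $\{a_P,a_Q\}$ taken by $P$ and $Q$. The collector finds $2\mu-|E_a|-\zeta$ inputs gone, the $a$-gate finds $t$ gone, and the $b$-gate finds $2-t+\zeta$ gone. Provided $t\ge\zeta$, the items that survive a regular first round are therefore exactly:
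\begin{itemize}
\item $2\mu+\zeta$ prizes, namely all $p_e$, the $x_e$ with $e\notin E_a$, and $|E_a|+\zeta$ of the $f_l$;
\item $2-t$ of the items $q_1,q_2$;
\item $t-\zeta$ of the items $d_1,d_2$.
\end{itemize}

\paragraph{If there is no cover of size at most $\kappa$, no PNE is reachable.} The set $U$, together with one endpoint of each edge of $E_a$, is a vertex cover. By \eqref{eq:signal}, $\zeta=0$ in every regular round.

Suppose that some PNE has truthful passive agents. By induction along the sequence, each active agent $i$ finds $a_i$ available, and so takes one of her own sources. The first round is thus regular. At her second turn, each active agent takes her best available item, since she could otherwise gain by bidding her first pick followed by her true ranking. The $2\mu$ edge agents therefore take all $2\mu$ surviving prizes. It follows that $P$ receives a good item exactly when $t\le1$, and $Q$ exactly when $t=0$.

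In each case below, one agent deviates by bidding her other source first, followed by her true ranking.

\begin{center}
\begin{tabular}{c|c|c|c|c}
First picks of $P,Q$ & Deviator & Utility before & New value of $t$ & Utility after\\ \hline
$a_P,\,a_Q$ & $P$ & $<11$ & $1$ & $>12$\\
$b_P,\,b_Q$ & $P$ & $<13$ & $1$ & $>13$\\
$a_P,\,b_Q$ & $Q$ & $<10$ & $2$ & $>10$\\
$b_P,\,a_Q$ & $Q$ & $<11$ & $0$ & $>12$
\end{tabular}
\end{center}

To check the last two columns, note that the first picks of the edge agents do not change. When $P$ deviates, $Q$ takes either her old first pick or the source that $P$ has left. In the first two rows, both choices give a regular round with $t=1$. Then $2\mu+1$ good items survive, so $P$ receives one whatever the edge agents take. In the third row, $Q$ receives $a_Q$ and an item of positive value. In the fourth row, all surviving items are good. Each case contradicts the equilibrium condition.

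\paragraph{If there is a cover $U^*$ of size at most $\kappa$, IRR can reach a PNE.} Call a bid of an active agent \emph{simple} if it is her true ranking, possibly with the top two items exchanged. Call a profile \emph{simple} if all active agents make simple bids and $P$ is truthful.

In a simple profile, every active agent has a best response that is simple, because it is optimal to take one of her sources and then her best available item. Moreover, the first round is regular and $t\ge1\geq\zeta$. By induction along the edges, in the second round the two agents of an edge $e\notin E_a$ take $x_e$ and $p_e$, in this order. Those of an edge $e\in E_a$ take $p_e$ and some $f_l$, in this order.

For each edge $e$, choose one agent $(e,u)$ with $u\in U^*$. Starting from the truthful profile, let the chosen agents exchange their top two items, one after another. Each exchange removes the agent's edge from $E_a$. It raises her utility from $13$ to $14$ if she is the first agent of that edge, and from less than $11$ to $12$ otherwise. Each exchange is thus a strictly profitable best response.

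Now $E_a=\emptyset$ and $U\subseteq U^*$, so $\zeta=1$, while $t=2$. After the second picks of the edge agents, one item $f_l$ and the item $d_2$ remain. Agent $P$ takes the former, so $Q$ has less than $11$. If $Q$ exchanges her top two items, then $t=1$ and the last two items are both good, so she obtains more than $12$. This is again a strictly profitable best response, and we let her play it.

In the resulting profile, $Q$ is best-responding. A chosen edge agent would lose by undoing her exchange, since the comparison above holds in every simple profile in which the other agent of her edge is truthful. Any other edge agent would lose $1$ by making the exchange, since her second item would not change. Finally, $P$ has more than $13$, whereas taking $b_P$ first yields less than $13$. The profile is therefore a PNE, reached after $\mu+1\le n$ manipulations. \qed

\end{document}
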